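\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Ceq}{\mathcal{C}_{\mathrm{eq}}}
\newcommand{\Neq}{\mathcal{N}_{\mathrm{eq}}}
\newcommand{\Fmlp}{\mathcal{F}_{\mathrm{MLP}}}
\newcommand{\nmax}{n_{\max}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Universality of Equivariant Graph Neural Networks\\by Induction on the Number of Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivariant Graph Neural Networks (GNN) with one hidden layer of tensors are universal in a strong sense. As shown by \citet{KP}, one choice of parameters approximates a given continuous equivariant function on all bounded (hyper-)graphs with at most $\nmax$ nodes. We give a half-page proof of this theorem, which uses only its hypothesis that the non-linearity is universal for ordinary perceptrons. The sum of a perceptron over all ordered $m$-node subgraphs is a GNN, and this GNN vanishes on graphs with fewer than $m$ nodes. The error can therefore be corrected one size at a time. The same argument handles invariant and tensor-valued functions. A small modification reaches hidden tensors of order $\nmax-1$, which we show to be optimal.
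\end{abstract}

\section{Introduction}

A network that computes a signal on the nodes of a graph should be \emph{equivariant}: renumbering the nodes should renumber the output accordingly. Linear layers with this property are described by parameters that make no reference to the number of nodes \citep{MaronLinear}, so one Graph Neural Network (GNN) accepts graphs of every size.

\citet{KP} proved that such networks are universal with a single hidden layer. Their theorem allows inputs of any order, any of the usual non-linearities, and all sizes $n\leq\nmax$ \emph{with the same parameters}. The proof goes through a new Stone--Weierstrass theorem and takes several pages. Shorter arguments have appeared since, but those we know either fix $n$ or enlarge the architecture. Our purpose is to prove the complete statement by a direct construction.

\paragraph{Outline and contribution.}
The rest of this introduction discusses earlier proofs and defines the networks. Section~\ref{sec:equi} contains our main contribution, a complete proof of the equivariant theorem (Theorem~\ref{thm:main}) consisting of one formula and one induction. The next two sections are complements on which this proof does not depend. Section~\ref{sec:tensor} treats outputs of any order, including the invariant case, and Section~\ref{sec:order} determines the order of hidden tensors needed in Theorem~\ref{thm:main}.

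\subsection{Previous works}

\paragraph{Proofs through algebras of functions.}
\citet{MaronUniv} obtained invariant universality for fixed $n$ from invariant polynomials. After \citet{KP}, a shorter Stone--Weierstrass proof was given by \citet{MN}, who also settled the case of high-order outputs. It concerns a fixed $n$ and matrix inputs, and separates points with a theorem of Lov\'asz on homomorphism numbers. \citet{AL} describe the closure of several classes of GNNs, with varying sizes allowed, by combining a vector-valued Stone--Weierstrass theorem with the Weisfeiler--Lehman hierarchy. Their networks have arbitrary depth and a non-linear readout. For unbounded sizes, \citet{Yao} apply Stone--Weierstrass on limit spaces, where the targets must be compatible across sizes.

\paragraph{Proofs through averaging.}
Averaging a multi-layer perceptron (MLP) over a finite group gives a universal symmetric model \citep{Yarotsky}. \citet{Rav} observed that this average is itself an equivariant network with one hidden layer, and deduced that hidden tensors of order $n$ suffice for hyper-graphs with a fixed number $n$ of nodes. This is the simplest earlier argument we know, and the closest to ours.

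Besides averaging, we borrow two ideas. An equivariant function is determined by its first coordinate, as used by \citet{Sannai} and \citet{Reynolds}. Summing a network over ordered induced subgraphs is the $k$-ary relational pooling of \citet{Murphy}. What we add is the use of the \emph{triangularity} of these sums with respect to the number of nodes, to fit all sizes with one shallow GNN. Triangularity of this kind is classical for subgraph counts \citep[Chapter~5]{Lovasz}.

\subsection{Notations and definitions}\label{sec:def}

The setting is that of \citet{KP}.

\paragraph{Graphs.}
Fix $d\geq1$, $\nmax\geq1$ and $R>0$, and write $[n]=\{1,\ldots,n\}$. A (hyper-)graph with $n$ nodes is any tensor $G\in\RR^{n^d}$. We set
\[
\Gg_n=\{G\in\RR^{n^d}:\norm{G}\leq R\},\qquad \Gg=\Gg_1\sqcup\cdots\sqcup\Gg_{\nmax},
\]
where the norm does not depend on the numbering of the nodes.\footnote{Our proof of Theorem~\ref{thm:main} only needs each $\Gg_n$ to be compact and stable under permutations. For any other norm, replace the ball by the union of its finitely many permuted copies, to which a continuous equivariant function extends by equivariance.}

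\paragraph{Subgraphs and permutations.}
A tuple $u\in[n]^m$ is \emph{injective} if its entries are distinct. For $m=n$, the injective tuples are the permutations of $[n]$. Given $Z\in\RR^{n^k}$, define $Z^u\in\RR^{m^k}$ by
\[
(Z^u)_{a_1,\ldots,a_k}=Z_{u_{a_1},\ldots,u_{a_k}}.
\]
Thus $G^u$ is the subgraph induced on $u_1,\ldots,u_m$, listed in this order. A function $f$ that maps each $\Gg_n$ to $\RR^{n^\ell}$ is \emph{equivariant} if $f(G^u)=f(G)^u$ for every permutation $u$. For $\ell=0$ it is called \emph{invariant}. We denote by $\Ceq$ the space of continuous equivariant functions on $\Gg$ with $\ell=1$, normed by $\sup_{G\in\Gg}\norm{f(G)}_\infty$. No relation is assumed between the values of $f$ at different sizes.

\paragraph{Equivariant linear operators.}
The \emph{pattern} of a tuple records which of its entries are equal. In the parameterization of \citet{MaronLinear}, an equivariant linear operator $L:\RR^{n^k}\to\RR^{n^\ell}$ is
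\[
L[Z]_j=\sum_{i\in[n]^k}\theta\big(\text{pattern of }(j,i)\big)\,Z_i,\qquad j\in[n]^\ell,
\]
where $\theta$ assigns one real parameter to each pattern, \emph{the same for every $n$}.\footnote{One may instead take as basic operators those that only impose equalities between indices, such as row sums and traces. This gives the same families of operators. Indeed, the indicator of a pattern is a product of factors $\delta_{xy}$ and $1-\delta_{xy}$, and its expansion does not involve $n$; conversely, a product of factors $\delta_{xy}$ depends only on the pattern.} Likewise, an equivariant bias is a tensor whose entries depend only on the pattern of their index.

\paragraph{Equivariant Graph Neural Nets.}
A GNN is a function
\begin{equation}\label{eq:gnn}
g(G)=\sum_{s=1}^S H_s\big[\rho(F_s[G]+B_s)\big]+b,
\end{equation}
where $F_s:\RR^{n^d}\to\RR^{n^{k_s}}$ and $H_s:\RR^{n^{k_s}}\to\RR^n$ are operators as above, the $B_s$ are equivariant biases, $b\in\RR$, and $\rho$ acts entrywise. The width $S$ and the orders $k_s$ are arbitrary. We take $\rho$ in the class $\Fmlp$ of continuous non-linearities for which ordinary MLPs are universal (see Theorem~\ref{thm:mlp}). \citet{KP} also ask that $\rho$ be locally Lipschitz, which we will not need. The GNNs form a linear subspace $\Neq(\rho)$ of $\Ceq$, since two of them are added by concatenating their channels.

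\section{The case of equivariant functions}\label{sec:equi}

The following is Theorem~3 of \citet{KP}, together with a bound on the orders.

\begin{theorem}\label{thm:main}
Let $\rho\in\Fmlp$, $f\in\Ceq$ and $\varepsilon>0$. There is a GNN $g\in\Neq(\rho)$, with all $k_s\leq\nmax$, such that $\norm{f(G)-g(G)}_\infty\leq\varepsilon$ for every $G\in\Gg$.
\end{theorem}

\paragraph{Comparison with \citep{KP}.}
The original proof enlarges $\Neq(\rho)$ to an algebra, establishes two separation properties, proves an equivariant Stone--Weierstrass theorem, and returns to $\Neq(\rho)$ through cosine networks. None of these four steps is needed below. In particular, we never have to distinguish non-isomorphic graphs or to consider their automorphisms.

\paragraph{Comparison with \citep{Rav}.}
For fixed $n$, Ravanbakhsh averages a vector-valued MLP, checks that the resulting layers commute with the regular representation, and locates a regular orbit in a tensor power. We average a single scalar MLP, and formula~\eqref{eq:layers} below takes the place of the last two steps. Moreover, a statement for fixed $n$ does not by itself give Theorem~\ref{thm:main}, because a network designed for one size also produces outputs at the other sizes. Our formula makes these outputs vanish at all \emph{smaller} sizes, and this is enough.

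\subsection{Proof of Theorem~\ref{thm:main}}

We first recall what the hypothesis on $\rho$ says. An MLP on $\RR^p$ is a function
\begin{equation}\label{eq:mlp}
\varphi(x)=\sum_{s=1}^S c_s\,\rho\big(\langle w_s,x\rangle+\beta_s\big),\qquad w_s\in\RR^p,\quad c_s,\beta_s\in\RR.
\end{equation}
By definition, $\rho\in\Fmlp$ means that every continuous real function on a compact subset of any $\RR^p$ is a uniform limit of MLPs. This is all we use. The classical theorem below identifies the class.

\begin{theorem}[\citealp{Leshno}; \citealp{Pinkus}, Thm.~3.1]\label{thm:mlp}
A continuous function $\rho:\RR\to\RR$ belongs to $\Fmlp$ if and only if it is not a polynomial.
\end{theorem}

\paragraph{Summing an MLP over subgraphs.}
Let $\varphi$ be an MLP \eqref{eq:mlp} on $\RR^{m^d}$. For a graph $G$ with any number $n$ of nodes, and $j\in[n]$, put
\begin{equation}\label{eq:pool}
h_\varphi(G)_j=\frac{1}{(m-1)!}\sum_{\substack{u\in[n]^m\text{ injective}\\ u_1=j}}\varphi(G^u).
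\end{equation}
This is the GNN \eqref{eq:gnn} with $k_s=m$, $b=0$ and
\begin{equation}\label{eq:layers}
F_s[G]_u=\langle w_s,G^u\rangle,\qquad (B_s)_u=\beta_s,\qquad
H_s[Z]_j=\frac{c_s}{(m-1)!}\sum_{\substack{u\in[n]^m\text{ injective}\\ u_1=j}}Z_u .
\end{equation}
These operators have the required form. The coefficient of $G_i$ in $F_s[G]_u$ is the sum of the $(w_s)_a$ over those $a\in[m]^d$ with $(u_{a_1},\ldots,u_{a_d})=i$, so it depends only on the pattern of $(u,i)$. The coefficient of $Z_u$ in $H_s[Z]_j$ depends only on the pattern of $(j,u)$. Neither involves $n$.

\paragraph{Induction on the number of nodes.}
Starting from $g_0=0$, we construct GNNs $g_m$ that are within $\varepsilon$ of $f$ on $\Gg_1,\ldots,\Gg_m$. Given $g_{m-1}$, the residual $r=f-g_{m-1}$ is continuous and equivariant. Choose an MLP $\varphi$ with $|\varphi(G)-r(G)_1|\leq\varepsilon$ on the compact set $\Gg_m$, and set
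\[
g_m=g_{m-1}+h_\varphi .
\]
Let $G\in\Gg_n$ with $n\leq m$, and let $j\in[n]$.
\begin{itemize}
\item If $n<m$, the sum \eqref{eq:pool} is empty. Hence $g_m(G)=g_{m-1}(G)$, which is within $\varepsilon$ of $f(G)$.
\item If $n=m$, then \eqref{eq:pool} is an average over the $(m-1)!$ permutations $u$ with $u_1=j$. Each term $\varphi(G^u)$ is within $\varepsilon$ of $r(G^u)_1=r(G)_{u_1}=r(G)_j$, and so is their average. Hence $|f(G)_j-g_m(G)_j|=|r(G)_j-h_\varphi(G)_j|\leq\varepsilon$.
\end{itemize}
The network $g=g_{\nmax}$ has the required properties. \qed

\section{The case of invariant and tensor-valued functions}\label{sec:tensor}

Now let the operators $H_s$ in \eqref{eq:gnn} take values in $\RR^{n^\ell}$, for any $\ell\geq0$. For fixed $n$, the next result is due to \citet{Rav}; see also \citet{MN}.

\begin{theorem}\label{thm:tensor}
Theorem~\ref{thm:main} holds for continuous equivariant functions and GNNs with outputs of any order $\ell\geq0$.
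\end{theorem}

\begin{proof}
We run the same induction. At step $m$, choose for each $a\in[m]^\ell$ an MLP $\varphi_a$ within $\varepsilon$ of $r(\cdot)_a$ on $\Gg_m$, and replace \eqref{eq:pool} by
\[
h(G)_j=\frac1{m!}\sum_{a\in[m]^\ell}\ \sum_{\substack{u\in[n]^m\text{ injective}\\ (u_{a_1},\ldots,u_{a_\ell})=j}}\varphi_a(G^u),\qquad j\in[n]^\ell .
\]
For each $a$, the condition on $u$ depends only on the pattern of $(j,u)$, so $h$ is a GNN as in \eqref{eq:layers}. It vanishes for $n<m$. For $n=m$, each permutation $u$ appears with exactly one $a$, and its term is within $\varepsilon$ of $r(G^u)_a=r(G)_j$. The same then holds for the average $h(G)_j$.
\end{proof}

The case $\ell=0$ gives the invariant theorem of \citet[Theorem~1]{KP}. That theorem is stated for functions of isomorphism classes that are continuous for the edit distance. Since the edit distance between graphs $G,G'$ of equal size is at most $\norm{G-G'}_1$, such functions are continuous invariant functions on $\Gg$.

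\section{The order of tensorization}\label{sec:order}

We return to $\ell=1$. The proof of \citet{KP} gives no bound on the $k_s$. The bound in Theorem~\ref{thm:main} is within one of the exact threshold.

\begin{theorem}\label{thm:order}
Let $\rho\in\Fmlp$ and $\nmax\geq2$. The GNNs with all $k_s\leq k$ are dense in $\Ceq$ if and only if $k\geq\nmax-1$.
\end{theorem}

The proof is in Appendix~\ref{app:order}. One order is saved because the first entry of a permutation is determined by the others. Conversely, a hidden unit indexed by at most $n-2$ nodes treats two of the remaining nodes alike, which forces a linear relation among the values of the network. This is a finite-difference form of the differential obstructions to universality studied by \citet{Pacini}.

\section{Conclusion}

The universality of shallow equivariant GNNs, with parameters shared across sizes, follows from the universality of MLPs by summing over subgraphs and correcting one size at a time. The construction is explicit but not efficient: its hidden tensors are very large, and we give no estimate of the width. Theorem~\ref{thm:order} shows that high orders cannot be avoided with a single hidden layer. It says nothing about deeper networks of bounded order, for which the separation methods of \citet{AL} remain the appropriate tool.

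\begin{thebibliography}{99}

\bibitem[Azizian and Lelarge(2021)]{AL}
W.~Azizian and M.~Lelarge.
Expressive power of invariant and equivariant graph neural networks.
In \emph{ICLR}, 2021. arXiv:2006.15646.

\bibitem[Keriven and Peyr\'e(2019)]{KP}
N.~Keriven and G.~Peyr\'e.
Universal invariant and equivariant graph neural networks.
In \emph{NeurIPS}, 2019. arXiv:1905.04943.

\bibitem[Leshno et~al.(1993)]{Leshno}
M.~Leshno, V.~Ya.~Lin, A.~Pinkus, and S.~Schocken.
Multilayer feedforward networks with a nonpolynomial activation function can approximate any function.
\emph{Neural Networks}, 6(6):861--867, 1993.

\bibitem[Lov\'asz(2012)]{Lovasz}
L.~Lov\'asz.
\emph{Large Networks and Graph Limits}.
American Mathematical Society, 2012.

\bibitem[Maehara and NT(2019)]{MN}
T.~Maehara and H.~NT.
A simple proof of the universality of invariant/equivariant graph neural networks.
arXiv:1910.03802, 2019.

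\bibitem[Maron et~al.(2019a)]{MaronLinear}
H.~Maron, H.~Ben-Hamu, N.~Shamir, and Y.~Lipman.
Invariant and equivariant graph networks.
In \emph{ICLR}, 2019. arXiv:1812.09902.

\bibitem[Maron et~al.(2019b)]{MaronUniv}
H.~Maron, E.~Fetaya, N.~Segol, and Y.~Lipman.
On the universality of invariant networks.
In \emph{ICML}, 2019. arXiv:1901.09342.

\bibitem[Murphy et~al.(2019)]{Murphy}
R.~L.~Murphy, B.~Srinivasan, V.~Rao, and B.~Ribeiro.
Relational pooling for graph representations.
In \emph{ICML}, 2019. arXiv:1903.02541.

\bibitem[Pacini et~al.(2025)]{Pacini}
M.~Pacini, G.~Santin, B.~Lepri, and S.~Trivedi.
On universality classes of equivariant networks.
In \emph{NeurIPS}, 2025. arXiv:2506.02293.

\bibitem[Pinkus(1999)]{Pinkus}
A.~Pinkus.
Approximation theory of the MLP model in neural networks.
\emph{Acta Numerica}, 8:143--195, 1999.

\bibitem[Ravanbakhsh(2020)]{Rav}
S.~Ravanbakhsh.
Universal equivariant multilayer perceptrons.
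In \emph{ICML}, 2020. arXiv:2002.02912.

\bibitem[Sannai et~al.(2019)]{Sannai}
A.~Sannai, Y.~Takai, and M.~Cordonnier.
Universal approximations of permutation invariant/equivariant functions by deep neural networks.
arXiv:1903.01939, 2019.

\bibitem[Sannai et~al.(2021)]{Reynolds}
A.~Sannai, M.~Kawano, and W.~Kumagai.
Equivariant and invariant Reynolds networks.
arXiv:2110.08092, 2021.

\bibitem[Yao et~al.(2026)]{Yao}
S.~Yao, E.~Levin, and M.~D\'iaz.
Any-dimensional invariant universality.
arXiv:2605.23156, 2026.

\bibitem[Yarotsky(2018)]{Yarotsky}
D.~Yarotsky.
Universal approximations of invariant maps by neural networks.
arXiv:1804.10306, 2018.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:order}}\label{app:order}

\paragraph{Order $\nmax-1$ is sufficient.}
Step $m=1$ of the induction uses order $1\leq\nmax-1$. At a step $m\geq2$, we may replace $h_\varphi$ by any GNN that agrees with it on graphs with at most $m$ nodes. We construct one of order $m-1$.

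For $v=(v_2,\ldots,v_m)\in[n]^{m-1}$ and $p\in[n]$, let $\lambda_v(p)$ be the least $a\in\{2,\ldots,m\}$ with $v_a=p$, or $1$ if there is none. Replace \eqref{eq:layers} by
\[
F_s[G]_v=\sum_{i\in[n]^d}(w_s)_{\lambda_v(i_1),\ldots,\lambda_v(i_d)}\,G_i,\qquad (B_s)_v=\beta_s,\qquad
H_s[Z]_j=\frac{c_s}{(m-1)!}\sum_{v:\ (j,v)\text{ injective}}Z_v .
\]
Again, all coefficients depend only on patterns. If $n<m$, then $H_s=0$. If $n=m$ and $u=(j,v)$ is injective, then $\lambda_v$ is the inverse of the permutation $u$, so $F_s[G]_v=\langle w_s,G^u\rangle$. In both cases the network returns $h_\varphi(G)$.

\paragraph{Order $\nmax-2$ is not sufficient.}
Let $n=\nmax$. For $x\in\RR^n$, let $D(x)\in\RR^{n^d}$ have diagonal entries $D(x)_{p,\ldots,p}=x_p$ and zeros elsewhere. With $(e_p)$ the canonical basis of $\RR^n$ and $t>0$, define the commuting difference operators
\[
\Delta_{pq}\psi(x)=\psi\big(x+t(e_p-e_q)\big)-\psi(x),\qquad \Delta=\prod_{1\leq p<q\leq n}\Delta_{pq}.
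\]
Pick $x^0$ with strictly increasing coordinates and $\norm{D(x^0)}<R$. Take $t$ so small that the finitely many points at which $\Delta\psi(x^0)$ evaluates $\psi$ also have these two properties. Then
\[
\Lambda(f)=\Delta\big[x\mapsto f(D(x))_1\big](x^0)
\]
is a continuous linear form on $\Ceq$.

Let $g$ be a GNN with all $k_s\leq n-2$. Every index $v\in[n]^{k_s}$ misses two nodes $p<q$. The tuples $(v,p,\ldots,p)$ and $(v,q,\ldots,q)$ have the same pattern, so $x_p$ and $x_q$ have the same coefficient in $F_s[D(x)]_v$. Hence $\Delta_{pq}$, and therefore $\Delta$, annihilates the function $x\mapsto\rho\big(F_s[D(x)]_v+(B_s)_v\big)$. Since $g(D(x))_1$ is a constant plus a linear combination of such functions, $\Lambda(g)=0$.

It remains to see that $\Lambda\neq0$. Let $y_1(G)\leq y_2(G)\leq\cdots$ be the sorted diagonal entries of $G$, and let every coordinate of $f(G)$ equal $\exp\big(\sum_p p\,y_p(G)\big)$. Then $f\in\Ceq$. At the points used by $\Lambda$, the value $f(D(x))_1$ equals $\psi(x)=\exp\big(\sum_p p\,x_p\big)$, and $\Delta_{pq}\psi=(e^{t(p-q)}-1)\psi$. Thus
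\[
\Lambda(f)=\psi(x^0)\prod_{p<q}\big(e^{t(p-q)}-1\big)\neq0,
\]
so $f$ is not a uniform limit of GNNs with all $k_s\leq n-2$. \qed

\end{document}
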